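# Minimax Optimal LSTD with Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study LSTD with random projections (LSTD-RP), which evaluates a policy by running unpenalized least-squares temporal difference learning on a Gaussian projection of a large feature space. We show that it is minimax optimal in the Markov design setting once the dimension of the projection is chosen from the observed path. With $n$ samples, horizon $H=1/(1-\gamma)$ and a comparator of norm $m$, the error beyond the usual approximation term has order $\sqrt{mV_{\max}}\,(H/n)^{1/4}$. This holds for every Markov chain, with no condition on mixing or on any Gram matrix. Compared with the bound of Ghavamzadeh, Lazaric, Maillard and Munos, it removes the smallest Gram eigenvalue and divides the sample complexity by $H^2$. We prove a matching lower bound for all estimators. The analysis rests on an exact formula for the distribution of the LSTD-RP solution.

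## 1 Introduction

Least-squares temporal difference (LSTD) learning [4] estimates a value function by solving a linear system whose size is the number $D$ of features. When $D$ exceeds the number $n$ of samples, this is expensive and overfits. Ghavamzadeh, Lazaric, Maillard and Munos [10] proposed to solve the system for $d$ random combinations of the features. Their main theorem bounds the error of this algorithm, LSTD-RP, along a path of an arbitrary Markov chain. After $d$ is optimized (their Eq. 8), the bound reads

$$
\|v-\hat v\|_n\le\frac{\|v-\widehat\Pi_{\mathcal F}v\|_n}{\sqrt{1-\gamma^2}}+O\!\left(\sqrt{mV_{\max}\log(n/\delta)}\,\Big(\frac{L^2}{\nu_n}\Big)^{1/4}\Big(\frac{H^3}{n}\Big)^{1/4}\right).\tag{1}
$$

Here $\widehat\Pi_{\mathcal F}v$ is the best fit in the original space and $m$ measures its norm. The constant $L$ bounds the features, and $\nu_n$ is the smallest positive eigenvalue of the projected Gram matrix. Li, Xia and Zhang [15] added eligibility traces. Their bounds also depend on a smallest eigenvalue, and they assume mixing.

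More is known when LSTD carries an explicit ridge penalty. Duan, Wang and Wainwright [9] obtained the optimal dependence on the horizon for kernel LSTD with independent transitions, and Duan and Wainwright [8] treated mixing trajectories. It is also known that a random projection can imitate a ridge penalty. For symmetric systems this was made precise by Dereziński et al. [7] and LeJeune et al. [14], and for determinantal sampling by Mutný et al. [16]. Brellmann et al. [5] derived asymptotic formulas of this kind for penalized LSTD with random features, under bounded-spectrum assumptions. These results do not cover an arbitrary unpenalized LSTD system. Such a system is not symmetric, and the imitation can then fail (Section 3).

In this paper we show that every penalty level can be imitated, on every path, by some dimension, and that this dimension can be found from projected systems alone. At any fixed confidence, this replaces the last term of Eq. 1 by

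$$
O\big(\sqrt{mV_{\max}}\,(H/n)^{1/4}\big).
$$

The estimate is still an unpenalized one-step LSTD solution on Gaussian features. Section 3 describes the choice of dimension, Section 4 proves the upper bound, and Section 5 proves that no estimator has a better rate.

## 2 Preliminaries

A fixed policy induces a Markov chain with kernel $P$, reward $|R|\le R_{\max}$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The value function solves $V=R+\gamma PV$ and is bounded by $V_{\max}=HR_{\max}$. The features $\phi(x)\in\mathbb R^D$ span the space $\mathcal F=\{f_\alpha=\phi^\top\alpha\}$. We put $\kappa=\sup_x\|\phi(x)\|\in(0,\infty)$ and, as in [10], $m(f_\alpha)=\kappa\|\alpha\|$. Unmarked norms are Euclidean or operator norms.

We observe a path $X_1,\dots,X_n$ with an arbitrary initial state. Let $v_t=V(X_t)$ and $r_t=R(X_t)$, and let $\Phi$ have rows $\phi(X_t)^\top$. We write $\|y\|_n^2=\frac1n\sum_ty_t^2$, with inner product $\langle\cdot,\cdot\rangle_n$. Define $(\Delta y)_t=y_t-\gamma y_{t+1}$ with $y_{n+1}=0$. The matrix of pathwise LSTD [13] is $M=\Phi^\top\Delta\Phi/n$. With $\|z\|_M^2=z^\top Mz$, the bound $\|I-\Delta\|\le\gamma$ gives

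$$
\|\Phi z\|_n^2\le H\|z\|_M^2.\tag{2}
$$

LSTD-RP draws $A\in\mathbb R^{d\times D}$ with independent $\mathcal N(0,1/d)$ entries and returns $\Phi A^\top(AMA^\top)^{-1}A\Phi^\top r/n$.

Call a real square matrix *positive* if its quadratic form is positive definite. Symmetry is not required. Principal submatrices and Schur complements of a positive matrix are positive, and its eigenvalues have positive real parts. Both $M$ and $M^\top$ vanish on $\ker\Phi$, and a Gaussian matrix remains Gaussian on a subspace. In the proofs we therefore restrict to the row space of $\Phi$, where $M$ is positive by Eq. 2.

Let $X^{\rm s}$ and $X^{\rm a}$ denote the symmetric and antisymmetric parts of $X$. For a positive matrix $M$, a vector $b$ and $\mu>0$, define

$$
u_\mu=(M+\mu I)^{-1}b,\qquad K_\mu=M(M+\mu I)^{-1},\qquad B_\mu=I-K_\mu,\qquad\Theta_\mu=(B_\mu^\top K_\mu)^{\rm s},
$$

$$
\mathrm{df}(\mu)=\operatorname{tr}K_\mu,\qquad N(\mu)=\operatorname{tr}\Theta_\mu,\qquad W(\mu)=\operatorname{tr}(K_\mu B_\mu).
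$$

Thus $u_\mu$ is the ridge solution and $\mathrm{df}(\mu)$ is its number of degrees of freedom. The letters $c,C$ denote positive absolute constants that may change between lines. For $\delta\in(0,1)$ we set

$$
\ell=\log(e/\delta),\qquad\varepsilon_n=\sqrt{\frac{\ell}{Hn}}+\frac{\ell}{n}.
$$

## 3 LSTD-RP with a Path-Dependent Dimension

To imitate a penalty $\lambda$, the natural choice is $d=\mathrm{df}(\lambda)$, but this can fail. For $M=\left(\begin{smallmatrix}\epsilon&1\\-1&\epsilon\end{smallmatrix}\right)$ and $\lambda=\sqrt{1+\epsilon^2}$, we have $\mathrm{df}(\lambda)=1$ and $\|u_\lambda\|\le\|b\|$. Yet the solution $x$ on the line through a unit vector $a$ has $\|x\|_M^2=(a^\top b)^2/\epsilon$, which diverges as $\epsilon\to0$. Dimensions $0$ and $2$ have no such defect. We therefore locate the dimension approximately and then adjust it by $O(\ell)$.

Let $k=\lceil C_0\ell\rceil$, where $C_0$ is a large absolute constant. Put

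$$
\widetilde M=M\oplus\lambda I_{3k},\qquad d_{\max}=\lceil4\kappa^2/\lambda\rceil+2k.
$$

A *trial at $j$* draws a standard Gaussian $S\in\mathbb R^{(D+3k)\times j}$ and an independent chi variable $\chi$ with $j+1$ degrees of freedom. With $b_0$ the last coordinate vector, it solves $S^\top\widetilde MS\beta=S^\top b_0$. It reports *small* if the system is nonsingular and $\|b_0-\widetilde MS\beta\|>\lambda\chi\|\beta\|$. Otherwise it reports *large*.

---

**Input:** the path, its rewards, $\phi$, $\gamma$, $\lambda$, $\delta$.

1. **Search.** Label $0$ small and $d_{\max}$ large. Bisect until some $d$ is labeled large and $d-1$ small. Label each midpoint by the majority of $t_0$ fresh trials, where $t_0$ is the least odd integer with $t_0\ge2+\log_2\log_2d_{\max}$.
2. **Project.** Draw a fresh $A\in\mathbb R^{d\times D}$. Let $J_0=\{1,\dots,(d-3k)_+\}$. For $J_0\subseteq J\subseteq\{1,\dots,d\}$, let $A_J$ consist of the rows in $J$, and put $\mathrm{vol}(J)=\det(A_JMA_J^\top/\lambda)$, with $\mathrm{vol}(\emptyset)=1$.
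3. **Adjust**, by either of two rules.
   - *Prefix rule.* Choose the cardinality $\hat d$ at which the average of $\mathrm{vol}$ over these sets is largest. Take $J=\{1,\dots,\hat d\}$.
   - *Subset rule.* Starting from $J_0$, add or remove single indices outside $J_0$ for as long as this increases $\mathrm{vol}(J)$.
4. **Return** the LSTD-RP solution $\hat v$ for the projection $A_J$.

---

Figure 1: Choosing the dimension of LSTD-RP.

The prefix rule chooses only the number of rows. The subset rule also chooses which of the last $3k$ rows to keep, which improves the dependence on $\delta$. Steps 1–3 do not use the rewards.

The matrix $M$ is never formed. A trial at $j$ costs $O(nDj+(n+k)j^2+j^3)$, comparable to one run of LSTD-RP, and there are $O(\log d_{\max}\log\log d_{\max})$ trials. Step 3 works on one Schur complement of size at most $3k$. The prefix rule needs only its characteristic polynomial, and the subset rule makes at most $2^{3k}$ moves. For the $\lambda$ of Corollary 1, $d_{\max}=O\big((m/V_{\max})\sqrt{Hn}+\ell\big)$, which grows with $n$ as the dimension in [10] does.

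## 4 Finite-Sample Analysis

We first derive the performance bound from a lemma about Gaussian subspaces. We then prove that lemma by computing the distribution of the projected solution.

### 4.1 Markov Design Bound

**Theorem 1.** *Consider any Markov chain, any $\lambda>0$ and any $\delta\in(0,1)$. Let $\alpha\in\mathbb R^D$ be any function of the path. With probability at least $1-\delta$, the output of Figure 1 satisfies*

$$
\|v-\hat v\|_n\le\frac{\|v-\Phi\alpha\|_n}{\sqrt{1-\gamma^2}}+C_\delta\sqrt H\left(\sqrt\lambda\,\|\alpha\|+\frac{\kappa V_{\max}\varepsilon_n}{\sqrt\lambda}\right),\tag{3}
$$

*where $C_\delta=(e/\delta)^C$ for the prefix rule and $C_\delta=C\sqrt\ell$ for the subset rule.*

The proof uses five lemmas. The first collects facts about resolvents.

**Lemma 1.** *Let $M$ be positive and $\mu=\lambda e^s$.*

*(a) The matrices $K_\mu$, $B_\mu$ and $B_\mu-K_\mu$ have norm at most $1$, and $0\prec\Theta_\mu\preceq I/4$.*

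*(b) $W(\mu)=N(\mu)+2\|K_\mu^{\rm a}\|_F^2=-\mu\,\mathrm{df}'(\mu)$. In particular, $\mathrm{df}$ decreases strictly from the size of $M$ to $0$.*

*(c) In passing from $\lambda$ to $\mu$, the ordered eigenvalues of $\Theta_\mu$ and the quantity $\mu\|u_\mu\|^2$ change by factors in $[e^{-|s|},e^{|s|}]$, and $W$ changes by a factor in $[e^{-2|s|},e^{2|s|}]$. Moreover, $\|u_\mu-u_\lambda\|_M\le|\sinh(s/2)|\sqrt\lambda\|u_\lambda\|$.*

*Proof.* Dropping the subscript $\mu$, we have

$$
B^\top K=K-K^\top K=\mu(M+\mu I)^{-\top}M(M+\mu I)^{-1}=\Theta+K^{\rm a}.\tag{4}
$$

Hence $\Theta\succ0$. Part (a) follows from

$$
\|z\|^2=\|Kz\|^2+\|Bz\|^2+2z^\top\Theta z=\|(B-K)z\|^2+4z^\top\Theta z.
$$

Part (b) follows from $W-N=\operatorname{tr}(K^\top K-K^2)$ and differentiation.

For (c), let $T=e^{s/2}(M+\lambda I)(M+\mu I)^{-1}$. Since $\|(M+\mu I)z\|^2=\|Mz\|^2+2\mu\|z\|_M^2+\mu^2\|z\|^2$, the singular values of $T$ lie in $[e^{-|s|/2},e^{|s|/2}]$. We have $\sqrt\mu u_\mu=T\sqrt\lambda u_\lambda$, and Eq. 4 gives $\Theta_\mu=T^\top\Theta_\lambda T$ and $K^{\rm a}_\mu=T^\top K^{\rm a}_\lambda T$. This proves the comparisons. Finally, $u_\mu-u_\lambda=(\lambda-\mu)(M+\mu I)^{-1}u_\lambda$ has squared $M$-norm $(\lambda-\mu)^2u_\lambda^\top\Theta_\mu u_\lambda/\mu$, and $\Theta_\mu\preceq I/4$. ∎

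Now let $M$ be any positive $D\times D$ matrix, $b\ne0$ and $1\le d<D$. Let $S\in\mathbb R^{D\times d}$ be standard Gaussian, and let $\chi$ be an independent chi variable with $d+1$ degrees of freedom. Define

$$
\beta=(S^\top MS)^{-1}S^\top b,\qquad x=S\beta,\qquad w=b-Mx,\qquad\mu=\frac{\|w\|}{\chi\|\beta\|}.\tag{5}
$$

Almost surely $\beta$, $x$ and $w$ are nonzero, and $x^\top w=0$.

**Lemma 2.** *There is an absolute constant $N_0$ such that the following hold whenever $N=N(\lambda)\ge N_0$.*

*(a) If $d\le\mathrm{df}(\lambda)$, then $\mathbb P(\mu\le2\lambda/3)\le e^{-cN}$. If $d\ge\mathrm{df}(\lambda)$, then $\mathbb P(\mu>3\lambda/2)\le e^{-cN}$.*

*(b) If $d=\mathrm{df}(\lambda)$, then with probability at least $1-e^{-cN}$,*

$$
\|x-u_\lambda\|_M\le2\sqrt\lambda\|u_\lambda\|\qquad\text{and}\qquad\|\beta\|\le2\|u_\lambda\|/\sqrt N.
$$

We prove Lemma 2 in Section 4.2. Its hypothesis can fail for the LSTD matrix, but it always holds for $\widetilde M$. Indeed, with tildes marking the quantities of $\widetilde M$,

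$$
\widetilde{\mathrm{df}}(\mu)=\mathrm{df}(\mu)+\frac{3k\lambda}{\lambda+\mu},\qquad\widetilde N(\mu)\ge\frac{3k\lambda\mu}{(\lambda+\mu)^2}\ge\frac{2k}3\quad\text{for }\mu\in[\lambda/2,2\lambda].\tag{6}
$$

The next two lemmas hold conditionally on the path.

**Lemma 3.** *With probability at least $1-\delta/4$, Step 1 returns $d=\widetilde{\mathrm{df}}(\lambda')$ for some $\lambda'\in[\lambda/2,2\lambda]$.*

*Proof.* The trace norm of $M$ is at most $\|\Phi\|_F\|\Delta\Phi\|_F/n\le2\kappa^2$. Hence $\mathrm{df}(\mu)\le2\kappa^2/\mu$ and $d_{\max}\ge\widetilde{\mathrm{df}}(\lambda/2)$.

Call a report at $j$ wrong if it is *large* while $j\le\widetilde{\mathrm{df}}(3\lambda/2)$, or *small* while $j\ge\widetilde{\mathrm{df}}(2\lambda/3)$. The two initial labels are not wrong. If $j\ge\operatorname{rank}\widetilde M$, the system is singular or the residual is zero, so the report is *large* and is not wrong. For other $j$, apply Lemma 2(a) to $\widetilde M$ at $3\lambda/2$ and at $2\lambda/3$. By Eq. 6, a trial is wrong with probability at most $\delta/64$ when $C_0$ is large.

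A majority is then wrong with probability at most $(\delta/16)^{t_0/2}\le\delta4^{-t_0}$, and there are at most $2^{t_0}$ midpoints. If no label is wrong, then

$$
\widetilde{\mathrm{df}}(2\lambda)<d<\widetilde{\mathrm{df}}(2\lambda/3)+1\le\widetilde{\mathrm{df}}(\lambda/2),
$$

where the last step uses Eq. 6 and $k\ge5$. Continuity gives $\lambda'$. ∎

The next lemma passes from the augmented system back to an unpenalized one. For $J\supseteq J_0$ with $\mathrm{vol}(J)>0$, put

$$
\Xi(J)=\sum_{j\notin J_0}\frac{\mathrm{vol}(J\triangle\{j\})}{\mathrm{vol}(J)},\qquad x_J=A_J^\top(A_JMA_J^\top)^{-1}A_Jb.
$$

**Lemma 4.** *Fix $b$ and an integer $d=\widetilde{\mathrm{df}}(\lambda')$ with $\lambda'\in[\lambda/2,2\lambda]$. Let $u=(M+\lambda'I)^{-1}b$.*

*(a) With probability at least $1-\delta/4$, every such $J$ satisfies*

$$
\|x_J-u\|_M\le\big(3+21\sqrt{\Xi(J)}\big)\sqrt\lambda\,\|u\|.
$$

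*(b) The subset rule gives $\Xi(J)\le3k$. The prefix rule gives $\Xi(J)\le(e/\delta)^C$ with probability at least $1-\delta/4$.*

*Proof.* By Eq. 6, $k\le d\le\operatorname{rank}\Phi+2k$. In particular, $\mathrm{vol}(J_0)>0$ almost surely.

(a) We may assume $b\neq0$. Take independent standard Gaussian matrices $S_0\in\mathbb R^{D\times d}$ and $G\in\mathbb R^{3k\times d}$. Write $G^\top G=O\Lambda O^\top$, with $O$ orthogonal and $\Lambda$ diagonal and nondecreasing. Then $\Lambda$ vanishes on $J_0$. The matrix $S=S_0O$ is standard Gaussian, so we may take $A=S^\top/\sqrt d$.

Apply Lemma 2(b) at $\lambda'$ to $\widetilde M$, with right-hand side $(b,0)$ and with the Gaussian matrix formed by stacking $S_0$ on $G$. The ridge solution is $(u,0)$. Let $\beta$ be $O^\top$ times the resulting coefficient vector, and put $Z=S^\top MS$. Then $(Z+\lambda\Lambda)\beta=S^\top b$, and with probability at least $1-e^{-ck}$,

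$$
\|S\beta-u\|_M^2+\lambda\beta^\top\Lambda\beta\le8\lambda\|u\|^2,\qquad\|\beta\|^2\le6\|u\|^2/k.\tag{7}
$$

The singular values of a standard Gaussian $p\times p'$ matrix with $p\ge p'$ lie within $\sqrt{p'}+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [6]. Taking $t=\sqrt k$ gives $\|\Lambda\|\le14d$. If $d\ge16k$, it also shows that the diagonal entries of $\Lambda$ outside $J_0$ are at least $d/10$. For large $C_0$ the total failure probability is at most $\delta/4$.

Let $\beta'$ be $\beta$ with its coordinates in $J_0$ set to zero. Then

$$
\|\Lambda\beta\|^2\le112\,d\|u\|^2,\qquad\|\beta'\|^2\le96\|u\|^2/d.\tag{8}
$$

The bound on $\beta'$ uses the first part of Eq. 7 if $d\ge16k$, and the second part otherwise.

Let $Q$ be $Z_{JJ}^{-1}$ padded with zeros. Then $x_J=SQ(Z+\lambda\Lambda)\beta$, and $I-QZ$ annihilates vectors supported on $J$. Thus

$$
x_J-S\beta=\lambda SQ\Lambda\beta-S(I-QZ)\beta'.
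$$

For every $y$, the vector $ZQy$ agrees with $y$ on $J$, and $Z(I-QZ)y$ vanishes on $J$. Consequently

$$
\|SQy\|_M^2=y^\top Qy,\qquad\|S(I-QZ)y\|_M^2=y^\top(Z-ZQZ)y.
$$

Both quadratic forms are therefore nonnegative. By Cramer's rule and Schur's formula,

$$
Q_{jj}=\frac{\mathrm{vol}(J\setminus\{j\})}{d\lambda\,\mathrm{vol}(J)}\quad(j\in J),\qquad(Z-ZQZ)_{jj}=\frac{d\lambda\,\mathrm{vol}(J\cup\{j\})}{\mathrm{vol}(J)}\quad(j\notin J),
$$

and the other diagonal entries are zero. Both $\Lambda\beta$ and $\beta'$ are supported outside $J_0$. Bounding each form by its trace on those coordinates and using Eq. 8, we get

$$
\|x_J-S\beta\|_M\le\sqrt{\lambda\Xi(J)/d}\,\|\Lambda\beta\|+\sqrt{d\lambda\Xi(J)}\,\|\beta'\|\le21\sqrt{\lambda\Xi(J)}\,\|u\|.
$$

Together with Eq. 7, this proves (a).

(b) Under the subset rule, each of the at most $3k$ terms of $\Xi(J)$ is at most $1$.

For the prefix rule, let $p=d-|J_0|\le3k$, and let $E$ be the $p\times p$ Schur complement of the $J_0$ block of $AMA^\top/\lambda$. Its quadratic form is nonnegative, and its principal minors are the ratios $\mathrm{vol}(J)/\mathrm{vol}(J_0)$. Let $h_i$ be the average principal minor of size $i$, and let $j$ be the maximizer chosen by the rule. Then $h_j\ge h_0=1$.

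Rotate the last $p$ rows of $A$ by an independent Haar orthogonal matrix. This preserves the law of $A$, conjugates $E$, and leaves every $h_i$ unchanged. Condition on the unrotated $A$. Each rotated principal minor of size $i$ has mean $h_i\le h_j$. By Markov's inequality, the $p$ minors in the numerator of $\Xi(J)$ sum to at most $8ph_j/\delta$, except with probability $\delta/8$.

The denominator is $\det(U^\top EU)$, where $U$ is a uniform orthonormal $j$-frame. We claim that

$$
\mathbb E\det(U^\top EU)^{-1/4}\le2^jh_j^{-1/4}.\tag{9}
$$

A nonnegative quadratic form $f$ in a standard Gaussian vector $g$ satisfies

$$
\mathbb Ef^{-1/4}\le\mathbb E|g_1|^{-1/2}\,(\mathbb Ef)^{-1/4}\le2(\mathbb Ef)^{-1/4},
$$

by diagonalization and convexity. For a standard Gaussian $G'\in\mathbb R^{p\times j}$, the function $f=\det(G'^\top EG')$ is such a form in each column, and it remains so when other columns are integrated out. Hence $\mathbb Ef^{-1/4}\le2^j(\mathbb Ef)^{-1/4}$. The QR decomposition writes $f$ as the product of the independent variables $\det(U^\top EU)$ and $\det(G'^\top G')$. Jensen's inequality for the second factor gives Eq. 9.

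By Eq. 9, the denominator is at least $(\delta/8)^416^{-p}h_j$, except with probability $\delta/8$. Thus $\Xi(J)\le p16^p(8/\delta)^5\le(e/\delta)^C$. ∎

The last lemma is a pathwise form of the total variance argument used, for example, in [3].

**Lemma 5.** *Let $\zeta=\Phi^\top(r-\Delta v)/n$. With probability at least $1-\delta/4$, $\|\zeta\|\le C\kappa V_{\max}\varepsilon_n$.*

*Proof.* For $t<n$, $(r-\Delta v)_t=\gamma(V(X_{t+1})-PV(X_t))$ is a martingale difference. The last coordinate contributes at most $\kappa V_{\max}/n$ to $\|\zeta\|$.

Let $\sigma_t^2=\operatorname{Var}(V(X_{t+1})\mid X_t)$ and $\xi_t=P(V^2)(X_t)-V(X_{t+1})^2$. Since $|V-PV|\le2R_{\max}$, we have $V^2-(PV)^2\le4V_{\max}^2/H$. Telescoping gives

$$
\sum_{t<n}\sigma_t^2\le\sum_{t<n}\xi_t+V_{\max}^2(1+4n/H).
$$

The $\xi_t$ are martingale differences bounded by $V_{\max}^2$, with conditional variances at most $4V_{\max}^2\sigma_t^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\big(\sum_t(\xi_t-\sigma_t^2/2)/(8V_{\max}^2)\big)$ is a supermartingale. So, except with probability $\delta/8$,

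$$
\sum_{t<n}\xi_t\le\tfrac12\sum_{t<n}\sigma_t^2+8V_{\max}^2\log(8/\delta),\qquad\text{and hence}\qquad\sum_{t<n}\sigma_t^2\le CV_{\max}^2(n/H+\ell).
$$

We now use Pinelis' inequality [17, Theorem 3.4]. If a Hilbert-space martingale has increments bounded by $a$ and summed conditional second moments at most $\sigma^2$, then its norm exceeds $y$ with probability at most $2\exp(-y^2/(2\sigma^2+2ay/3))$. Stop the martingale part of $n\zeta$ before the variance bound above is exceeded. The inequality applies with $a=2\kappa V_{\max}$ and $\sigma^2=C\kappa^2V_{\max}^2(n/H+\ell)$. Using it at level $\delta/8$ proves the claim. ∎

*Proof of Theorem 1.* Put $y=v-\Phi\alpha$ and $b=M\alpha+\zeta$, so that $\Phi^\top r/n=\Phi^\top\Delta y/n+b$. We may assume that $\alpha$ lies in the row space of $\Phi$. For a given $A_J$, the LSTD solution is linear in the rewards. Hence $\hat v=\hat y+\Phi x_J$, where $\hat y$ is the solution for the reward vector $\Delta y$.

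Let $z=y-\hat y$. The LSTD equations give $\langle\hat y,\Delta z\rangle_n=0$. We recover the classical approximation factor (see [13]) from

$$
(1-\gamma^2)\|z\|_n^2\le\|z\|_n^2-\|z-\Delta z\|_n^2=2\langle y,\Delta z\rangle_n-\|\Delta z\|_n^2\le\|y\|_n^2.
$$

With Eq. 2, this yields

$$
\|v-\hat v\|_n\le\frac{\|y\|_n}{\sqrt{1-\gamma^2}}+\sqrt H\,\|x_J-\alpha\|_M.\tag{10}
$$

The vector $b$ and the dimension $d$ are determined before $A$ is drawn. Thus Lemmas 3–5 hold together with probability at least $1-\delta$. The vector $u$ of Lemma 4 satisfies $(M+\lambda'I)(u-\alpha)=\zeta-\lambda'\alpha$. Taking the inner product with $u-\alpha$ and applying Cauchy–Schwarz gives

$$
\big(\|u-\alpha\|_M^2+\lambda'\|u-\alpha\|^2\big)^{1/2}\le\mathcal E:=\sqrt{\lambda'}\|\alpha\|+\big(\zeta^\top(M^{\rm s}+\lambda'I)^{-1}\zeta\big)^{1/2}.\tag{11}
$$

In particular, $\sqrt{\lambda'}\|u\|\le2\mathcal E$. Lemma 4 then gives $\|x_J-\alpha\|_M\le C_\delta\mathcal E$. Finally, $\mathcal E\le\sqrt2\,(\sqrt\lambda\|\alpha\|+\|\zeta\|/\sqrt\lambda)$, so Lemma 5 and Eq. 10 complete the proof. ∎

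Taking $\alpha$ to be the best fit subject to $m(f_\alpha)\le m$, and balancing the two terms in Eq. 3, gives the following.

**Corollary 1.** *Let $m>0$, $n\ge H\ell$ and $\lambda=\kappa^2V_{\max}\varepsilon_n/m$. With probability at least $1-\delta$,*

$$
\|v-\hat v\|_n\le\frac1{\sqrt{1-\gamma^2}}\min_{m(f_\alpha)\le m}\|v-\Phi\alpha\|_n+3C_\delta\sqrt{mV_{\max}}\Big(\frac{H\ell}n\Big)^{1/4}.\tag{12}
$$

**Remark 1.** For $m\ge m(\widehat\Pi_{\mathcal F}v)$, the first terms of Eqs. 1 and 12 coincide. In the second term, $\nu_n$ and $\log n$ disappear and $H^3$ becomes $H$. The proof in [10] uses $L$ as a bound on the projected features, so $L^2/\nu_n\ge1$ whenever their Gram matrix is nonsingular. The factor $H^2$ in sample size is therefore gained even for perfectly conditioned features. With the subset rule, the confidence factor is $\ell^{3/4}$, against $\sqrt{\log(n/\delta)}$ in Eq. 1.

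**Remark 2.** Like the tuning in [10], our choice of $\lambda$ uses $m$. The method of Goldenshluger and Lepski [11] avoids this. Run the subset rule for $m_i=2^iV_{\max}$, $0\le i\le\log_2n$, dividing $\delta$ equally among the runs. Theorem 1 gives $\|v-\hat v_i\|_n\le a_i+s_i$, where the approximation terms $a_i$ are nonincreasing and the $s_i$ are known. The observable quantity

$$
g_i=\max_{j\ge i}\big(\|\hat v_i-\hat v_j\|_n-s_i-s_j\big)_+
$$

is at most $2a_i$. The estimate that minimizes $g_i+s_i$ is within $2(g_i+s_i)$ of every $\hat v_i$. Its error is therefore at most $\min_i(5a_i+3s_i)$.

**Remark 3.** The same proof gives faster rates when $\Sigma=\Phi^\top\Phi/n$ has decaying eigenvalues. The self-normalized inequality of [1, Theorem 1], applied to the martingale in Lemma 5, shows that with probability at least $1-\delta/4$,

$$
\zeta^\top(\Sigma+H\lambda I)^{-1}\zeta\le CV_{\max}^2(\mathcal D+\ell)/n,\qquad\mathcal D=\log\det\big(I+\Sigma/(H\lambda)\big).
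$$

By Eqs. 2 and 11, the term $\kappa V_{\max}\varepsilon_n/\sqrt\lambda$ in Eq. 3 may be replaced by $V_{\max}\sqrt{H(\mathcal D+\ell)/n}$. If the $j$th eigenvalue of $\Sigma$ is $O(j^{-a})$ with $a>1$, a suitable $\lambda$ gives the rate $n^{-a/(2a+2)}$.

### 4.2 Distribution of the LSTD-RP Solution

We return to the setting of Eq. 5 and put

$$
\rho=\|w\|/\chi,\qquad g=(\mu x-w)/\rho.
$$

Then $x=(M+\mu I)^{-1}(b+\rho g)$. The projected solution is thus a ridge solution with a random penalty and a perturbed right-hand side. We compute the law of $(\mu,g)$.

Drop the subscript $\mu$ and define

$$
\hat u=u/\|u\|,\qquad a=\hat u^\top(B-K)g,\qquad q=g^\top\Theta g,\qquad\eta=\frac{\rho}{\mu\|u\|}.
$$

Then $x=\|u\|\bar x$ and $w=\mu\|u\|\bar w$, where $\bar x=\hat u+\eta Bg$ and $\bar w=\hat u-\eta Kg$. Moreover,

$$
x^\top w=\mu\|u\|^2(1+a\eta-q\eta^2).\tag{13}
$$

Since $x^\top w=0$, $\eta$ is the unique positive root of this quadratic. Hence $\eta$, $\bar x$ and $\bar w$ are functions of $(\mu,g)$.

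Express $M$ in an orthonormal basis whose first two vectors point along $\bar x$ and $\bar w$. Let $F_j$ be the sum of the principal minors of size $j$ that include index $1$ and exclude index $2$.

**Lemma 6.** *With respect to the product of Lebesgue measure and the standard Gaussian measure on $\mathbb R^D$, the pair $(\log\mu,g)$ has density $\varpi\Omega$, where*

$$
\varpi=\frac{\mu^{-d}F_d}{\sum_j\mu^{-j}F_j},\qquad\Omega=\frac{2\big[(\bar x^\top\hat u)(g^\top K\bar x)-(g^\top\hat u)(\bar x^\top K\bar x)\big]}{\eta(1+q\eta^2)}.
$$

*Proof.* We first find the law of $(\tau,x)$, where $\tau=\|\beta\|$, by a computation of Kac–Rice type (cf. [2]). Throughout, $w=b-Mx$. The set $\{x^\top w=0\}$ is a nondegenerate ellipsoid. We write $\delta_0(x^\top w)\,dx$ for its surface measure divided by $\|\nabla_x(x^\top w)\|$.

Let $f(\tau,x)$ be continuous with compact support in $\{\tau>0,\,x\ne0,\,w\ne0\}$. Add to $S^\top b$ an independent $\mathcal N(0,\epsilon^2I)$ vector, whose density we call $p_\epsilon$. By a linear change of variables, the expectation of $f$ at the perturbed solution equals

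$$
\int_{\mathbb R^d}\mathbb E\big[f(\|\beta\|,S\beta)\,\det(S^\top MS)\,p_\epsilon\big(S^\top(b-MS\beta)\big)\big]\,d\beta.
$$

By bounded convergence, it tends to $\mathbb Ef(\tau,x)$ as $\epsilon\to0$.

Use polar coordinates and rotation invariance to place $\beta$ on the first axis. Then $S=[x/\tau,S']$, where $x\sim\mathcal N(0,\tau^2I)$ and $S'$ is an independent standard Gaussian matrix. The kernel factors as $p_\epsilon(x^\top w/\tau)\,p_\epsilon(S'^\top w)$. The first factor converges weakly to $\tau\delta_0(x^\top w)$. The expectation over $S'$ of the second factor times the determinant converges, uniformly on the support of $f$, to the continuous function

$$
(2\pi\|w\|^2)^{-(d-1)/2}\;\mathbb E\big[\det(S^\top MS)\mid S'^\top w=0\big].
$$

On the ellipsoid, use the basis described above. The conditioning makes the second row of $S'$ zero, and column operations remove its first row. Two maximal minors of the remaining Gaussian block have expected product $(d-1)!$ if they coincide, and $0$ otherwise. By Cauchy–Binet, the conditional expectation is $(d-1)!\,\tau^{-2}\|x\|^2F_d$.

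The unit sphere of $\mathbb R^d$ has area $2\pi^{d/2}/\Gamma(d/2)$. By the duplication formula for $\Gamma$, the law of $(\tau,x)$ is therefore

$$
\frac{2^{(d+1)/2}\Gamma(\frac{d+1}2)}{(2\pi)^{D/2}}\,\tau^{d-1-D}e^{-\|x\|^2/2\tau^2}\,\|w\|^{1-d}\|x\|^2F_d\;\delta_0(x^\top w)\,dx\,\frac{d\tau}\tau.
$$

Multiplying by the conditional density of $\rho=\|w\|/\chi$ gives

$$
\frac{2\,\tau^{d-1-D}\rho^{-d-1}}{(2\pi)^{D/2}}\,e^{-\|x\|^2/2\tau^2-\|w\|^2/2\rho^2}\,\|x\|^2\|w\|^2F_d\;\delta_0(x^\top w)\,dx\,\frac{d\tau}\tau\frac{d\rho}\rho.
$$

Since $\mu=\rho/\tau$ and $x^\top w=0$, the exponent equals $-\|g\|^2/2$. Change variables to $(\mu,\rho,g)$, using $dx=\rho^D\det(M+\mu I)^{-1}dg$. Relative to $d\mu/\mu$ and the Gaussian measure in $g$, what remains is

$$
\frac{2\mu}{\rho^2}\,\|x\|^2\|w\|^2\,\frac{\mu^{-d}F_d}{\det(I+M/\mu)}\;\delta_0(x^\top w)\,\frac{d\rho}\rho.\tag{14}
$$

We use the standard identity $\sum_{J\supseteq J'}\det(M_{JJ}/\mu)=\det(I+M/\mu)\det K_{J'J'}$, which does not need symmetry. Subtracting the case $J'=\{1,2\}$ from the case $J'=\{1\}$ gives

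$$
\frac{\sum_j\mu^{-j}F_j}{\det(I+M/\mu)}=K_{11}B_{22}-B_{12}K_{21}.
$$

Multiply the right side by $\|\bar x\|^2\|\bar w\|^2$, substitute $B\bar w=\hat u-K\bar x$, and then substitute $\bar w=\bar x-\eta g$. The result is

$$
(\bar x^\top K\bar x)(\bar w^\top\hat u)-(\bar x^\top\hat u)(\bar w^\top K\bar x)=\tfrac12\eta^2(1+q\eta^2)\,\Omega.
$$

By Eq. 13, the expression in Eq. 14 becomes

$$
\varpi\Omega\,(1+q\eta^2)\,\delta_0(1+a\eta-q\eta^2)\,\frac{d\eta}\eta.
$$

At the positive root, $\eta|a-2q\eta|=1+q\eta^2$. Integrating over $\eta$ leaves $\varpi\Omega$. ∎

**Lemma 7.** *Suppose $N(\lambda)\ge N_0$. Put $W=W(\lambda)$ and $\mu=\lambda e^s$. Then*

$$
\varpi\le CW^{-1/2}\exp\big((\mathrm{df}(\lambda)-d)s+C|s|-cW\min(s^2,|s|)\big),
$$

*and, for standard Gaussian $g$, $(\mathbb E\Omega^2)^{1/2}\le CWe^{C|s|}$.*

*Proof.* *Bound on $\varpi$.* Obtain a positive matrix $M_*$ from $M$ by deleting index $2$ and taking the Schur complement of $M_{11}$. Stars will mark its quantities. Then $F_j=M_{11}e_{j-1}(M_*)$, where $e_i$ is the sum of the principal minors of size $i$.

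The inverse of the block of $B_\lambda$ on $\{3,\dots,D\}$ differs from $B_{*,\lambda}^{-1}$ by a matrix of rank at most $2$. So, after padding with zeros, $B_\lambda-B_{*,\lambda}$ has rank at most $6$. Both matrices are contractions, and $W=\operatorname{tr}(B_\lambda-B_\lambda^2)$. Hence

$$
|\mathrm{df}_*(\lambda)-\mathrm{df}(\lambda)|\le C,\qquad W_*(\lambda)\ge W-C\ge W/2.
$$

Let $Y$ be an integer variable with $\mathbb P(Y=i)$ proportional to $\lambda^{-i}e_i(M_*)$, and set

$$
\psi(s)=\log\mathbb Ee^{-sY}=\log\frac{\det(I+M_*/\mu)}{\det(I+M_*/\lambda)}.
$$

Then $\varpi=\mathbb P(Y=d-1)\,e^{-(d-1)s-\psi(s)}$. By Lemma 1, $\psi'(0)=-\mathrm{df}_*(\lambda)$ and $\psi''(s)=W_*(\mu)\ge e^{-2|s|}W/2$. Integrating twice,

$$
\psi(s)\ge-s\,\mathrm{df}_*(\lambda)+cW\min(s^2,|s|).
$$

It remains to bound $\mathbb P(Y=d-1)$. The eigenvalues of $M_*$ have positive real parts, so the generating polynomial of $Y$ splits into linear and quadratic factors with nonnegative coefficients. Thus $Y$ is distributed as a sum of independent variables $Y_i\in\{0,1,2\}$. The Kolmogorov–Rogozin inequality [18] states that

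$$
\max_j\mathbb P(Y=j)\le C\Big(\sum_i\big(1-\max_j\mathbb P(Y_i=j)\big)\Big)^{-1/2}.
$$

The sum is at least $\operatorname{Var}(Y)/4=\psi''(0)/4\ge W/8$, which proves the first claim.

*Bound on $\Omega$.* Let $\mathcal L$ be $1$ plus the sum of the absolute values of

$$
a,\quad\hat u^\top g,\quad\hat u^\top Bg,\quad g^\top K\hat u,\quad\hat u^\top KBg,\quad g^\top B^\top K\hat u.
$$

Each of these is Gaussian with variance at most $1$. Let $\mathcal Q=|g^\top KBg|+|g^\top B^\top KBg|$. Expanding $\bar x$ bounds the bracket in $\Omega$ by $2\mathcal L+\eta(\mathcal Q+2\mathcal L^2)+2\eta^2\mathcal L\mathcal Q$. We also have $1/\eta\le|a|+\sqrt q$ and $\eta/(1+q\eta^2)\le1/(2\sqrt q)$. Therefore

$$
0\le\Omega\le8\mathcal L^2\big(1+\sqrt q+\mathcal Q+\mathcal Q/\sqrt q\big).\tag{15}
$$

By Eq. 4 and Lemma 1, $\|B^\top K\|_F^2=\|\Theta\|_F^2+\|K^{\rm a}\|_F^2\le W(\mu)$. Moreover,

$$
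KB=B^\top K-2K^{\rm a}K,\qquad\operatorname{tr}(B^\top KB)=\operatorname{tr}(\Theta B)+\|K^{\rm a}\|_F^2.
$$

So each of $\Theta$, $KB$ and $B^\top KB$ has trace at most $W(\mu)$ in absolute value, and Frobenius norm at most $3\sqrt{W(\mu)}$. The Gaussian moment bound $\|g^\top Xg\|_{L^8}\le C(|\operatorname{tr}X|+\|X\|_F)$ and Lemma 1(c) give $\|q\|_{L^8}+\|\mathcal Q\|_{L^8}\le CWe^{2|s|}$.

The eigenvalues $\theta_i$ of $\Theta$ are at most $1/4$. By concavity of the logarithm, for $t\ge0$,

$$
\mathbb Ee^{-tq}=\prod_i(1+2t\theta_i)^{-1/2}\le(1+t/2)^{-2N(\mu)}.\tag{16}
$$

At $\mu=\lambda$ this gives $\mathbb Eq^{-4}=\frac16\int_0^\infty t^3\,\mathbb Ee^{-tq}\,dt\le C$. For general $\mu$, Lemma 1(c) then gives $\|q^{-1/2}\|_{L^8}\le Ce^{|s|/2}$. Hölder's inequality in Eq. 15 finishes the proof. ∎

*Proof of Lemma 2.* Write $\mu=\lambda e^s$. Let $\mathcal A$ be a measurable set of pairs $(s,g)$, and let $\mathcal N(\mathcal A_s)$ be the standard Gaussian measure of its section at $s$. Lemmas 6 and 7 and Cauchy–Schwarz give

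$$
\mathbb P\big((s,g)\in\mathcal A\big)\le C\int\sqrt W\,e^{(\mathrm{df}(\lambda)-d)s-cW\min(s^2,|s|)}\,\mathcal N(\mathcal A_s)^{1/2}\,ds.\tag{17}
$$

Here the factor $e^{C|s|}$ has been absorbed, using $W\ge N\ge N_0$. The region where $|s|>1/10$ and $(\mathrm{df}(\lambda)-d)s\le0$ contributes at most $Ce^{-cW}$. This proves (a) once $N_0$ is large.

In case (b), the same estimate lets us assume $|s|\le1/10$. For each such $s$ we have $N(\mu)\ge0.9N$. By Eq. 16 with $t=1$ and the Gaussian tail bound, the conditions

$$
q\ge0.64N,\qquad|a|\le0.08\sqrt N
$$

fail on a set of Gaussian measure at most $Ce^{-cN}$. By Eq. 17, they also hold for the actual pair $(s,g)$, except with probability $Ce^{-cN}$. On this event Eq. 13 gives $\eta\sqrt q\le1+|a|/\sqrt q\le1.1$. Hence

$$
\|x-u_\mu\|_M=\eta\sqrt{q\mu}\,\|u_\mu\|\le1.1\sqrt\mu\|u_\mu\|,\qquad\|\beta\|=\eta\|u_\mu\|\le1.4\|u_\mu\|/\sqrt N.
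$$

Lemma 1(c) converts these into the stated bounds at $\lambda$. ∎

## 5 A Matching Lower Bound

We now show that, at fixed confidence, the last term of Eq. 12 is optimal jointly in $n$, $H$, $m$ and $V_{\max}$. The proof is an argument of Assouad's type. Lower bounds with the same kind of horizon dependence in other sampling models appear in [3, 9].

**Theorem 2.** *Let $\gamma\ge1/2$ and $V_{\max}\le m\le V_{\max}\sqrt{n/H}$. There are a finite state space, a reward function and features with the following property. For every estimator $\hat v$, there is a chain with $V\in\mathcal F$ and $m(V)\le m$ on which, with probability at least $1/4$,*

$$
\|v-\hat v\|_n\ge\frac1{110}\sqrt{mV_{\max}}\Big(\frac Hn\Big)^{1/4}.
$$

*Proof.* Put $y=m/V_{\max}$, $T=n/H$, $p=\lceil y\sqrt T\rceil$ and $\epsilon^2=y/(64\sqrt T)\le1/64$. The states are pairs $(i,\sigma)$ with $i\in\{\pm1,\dots,\pm p\}$ and $\sigma\in\{\pm1\}$. The reward is $R_{\max}\sigma$. The feature vector is $(\sigma,\operatorname{sign}(i)\mathbf e_{|i|})\in\mathbb R^{p+1}$, where the $\mathbf e_j$ are coordinate vectors.

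For $\omega\in\{\pm1\}^p$, let $\theta(i)=\operatorname{sign}(i)\omega_{|i|}$. The chain starts with $i$ uniform and $\sigma=1$. At each step it stays in place with probability $\gamma$. Otherwise it jumps to $(i',\sigma')$, where $i'$ is uniform and $\sigma'$ is an independent sign with mean $\epsilon\theta(i)$. The Bellman equation is solved by

$$
V(i,\sigma)=c_1\sigma+c_2\epsilon\theta(i),\qquad c_1=\frac{V_{\max}}{1+\gamma},\qquad c_2=\frac{\gamma V_{\max}}{(1+\gamma)^2}\in\Big[\frac29V_{\max},\frac14V_{\max}\Big].
$$

Thus $V\in\mathcal F$, and

$$
m(V)^2=2(c_1^2+pc_2^2\epsilon^2)\le V_{\max}^2\big(8/9+y^2/256\big)\le m^2.
$$

Draw $\omega$ uniformly and write $X_t=(i_t,\sigma_t)$. Fix $t$, and guess $\theta(i_t)$ by the sign of $\hat v_t-c_1\sigma_t$. A wrong guess forces $|\hat v_t-v_t|\ge c_2\epsilon$.

Condition on the jump times and the indices $i_1,\dots,i_n$, whose law does not depend on $\omega$. Condition also on all coordinates of $\omega$ except $\omega_{|i_t|}$. The only observations that depend on this coordinate are the signs drawn at the $n_t$ jumps out of the indices $\pm i_t$. Different sojourns have independent uniform indices, so $\mathbb En_t\le1+T/p\le2\sqrt T/y$.

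Each of these signs contributes Kullback–Leibler divergence $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$ between the two hypotheses. By the inequalities of Pinsker and Jensen, the guess is wrong with probability at least

$$
\tfrac12\Big(1-\sqrt{3\epsilon^2\,\mathbb En_t/2}\Big)\ge\tfrac12\Big(1-\sqrt{3/64}\Big)\ge\tfrac38.
$$

The fraction of wrong guesses therefore has mean at least $3/8$, so it is at least $1/8$ with probability at least $1/4$. On that event $\|v-\hat v\|_n\ge c_2\epsilon/\sqrt8$, which exceeds the stated bound. Since this holds on average over $\omega$, it holds for some $\omega$. ∎

At the upper limit on $m$ the rate equals $V_{\max}$, which the zero estimate already achieves. We make no optimality claim for $m<V_{\max}$.

## 6 Conclusions

With its dimension chosen from the path, LSTD-RP attains the minimax rate $\sqrt{mV_{\max}}\,(H/n)^{1/4}$ over all Markov chains, whatever their mixing or conditioning. The proof expresses both the approximation and the estimation error through a single ridge parameter, and shows that some dimension always realizes that parameter. This also addresses the comparison with $\ell_2$-regularization that was raised in [10].

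Our results concern Gaussian projections and the error along the observed path. Three questions remain open: **1)** whether the prefix rule admits a polylogarithmic dependence on $1/\delta$, **2)** whether sparse projections behave in the same way, and **3)** how much of the gain carries over to the stationary norm and to policy iteration.
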